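# On the Price of Slicing Optimality for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information replaces two high-dimensional variables by random projections, and optimal slicing tries to improve on it by learning where to project. We determine how much this can gain and what it costs. Let $X,Y\in\mathbb R^d$ have second moments at most $d$ and bounded Fisher information. Suppose the best $r$-dimensional slices carry a constant amount of information per coordinate. We prove that $k$-dimensional slices, drawn from densities at most $e^B$ times the uniform one, retain in the worst case
$$\exp\Big(-\Theta\Big(\frac{rd}{k+B+\sqrt{rd}}\Big)\Big)$$
nats, for $r\le cd$ and $k+B\le cd/\log d$. In particular, the largest ratio between optimal and uniform one-dimensional slicing is $e^{\Theta(\sqrt d)}$. In the worst case this gain cannot be collected efficiently: detecting an informative slice has statistical query complexity $e^{\Theta(\sqrt{rd})}$, and uniform one-dimensional slices attain this bound.

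## 1 Introduction

Mutual information (MI) is hard to estimate in high dimension. Sliced mutual information, $\mathcal{SI}$ (Goldfeld and Greenewald, 2021), avoids the difficulty by averaging the MI of projections in uniformly random directions. Most such directions are nearly uninformative.

One remedy is to use wider slices (Goldfeld et al., 2022). Another is to choose the slices. Tsur et al. (2023) keep the best pair. Fayad and Ibrahim (2023) optimize a joint law of the two slices, asking that it favor informative directions while both marginals stay spread out. Their measure $\mathcal{SI}^*$ outperforms $\mathcal{SI}$ in experiments.

That work raises three questions. How far can uniform slicing fall behind optimal slicing? How much spread must a policy give up to catch up? Can a better policy be found efficiently?

**Our contribution.** We answer all three in the worst case, up to universal constants in the exponent. The answers also cover the Stiefel version of $\mathcal{SI}^*$, whose study Fayad and Ibrahim left open.

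- **A reverse data processing inequality (Theorem 1).** Uniform slices control optimal ones with a loss of $e^{O(\sqrt d)}$. We assume only second moments and a Fisher information bound.
- **The trade-off between information and spread (Theorem 2, Corollary 1).** One nat of concentration is worth, up to constants, one extra slice dimension. Neither changes the order of the exponent until their sum exceeds $\sqrt{rd}$.
- **Computational optimality of uniform slicing (Theorem 3).** No statistical query algorithm improves on the exponent attained by uniform slices, although for $r=1$ polynomially many samples contain enough information.

## 2 Background

**Notation.** Throughout, $X,Y\in\mathbb R^d$ and $d\ge2$. Let $\mathcal V_k=\{\Theta\in\mathbb R^{d\times k}:\Theta^\top\Theta=I\}$, with uniform law $\gamma_k$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines.

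Fix a unit vector $e$, a frame $\Xi\in\mathcal V_r$ and $z\ge0$. For $\Theta\sim\gamma_k$,
$$\Pr\Big(|\Theta^\top e|^2<\frac k{4d}\Big)\le e^{-k/4},\qquad \Pr\Big(\|\Theta^\top\Xi\|_{\rm op}^2>\frac{32(k+r+z)}d\Big)\le e^{-z}.\tag{1}$$
These follow from Dasgupta and Gupta (2003, Lemma 2.2), the second by a union bound over a $\frac12$-net of $\mathbb S^{r-1}$ with at most $5^r$ points.

**Sliced information.** Write $\mathcal I(\Theta,\Phi)=I(\Theta^\top X;\Phi^\top Y)$. A *slicing policy* is a probability measure $\sigma$ on $\mathcal V_k\times\mathcal V_k$, and its value is $\mathcal{SI}[\sigma]=\int\mathcal I\,d\sigma$. The policy $\gamma_k\otimes\gamma_k$ gives $k$-sliced MI, which is $\mathcal{SI}$ when $k=1$. Max-sliced MI, $\overline{\mathcal{SI}}_r$, is the supremum of $\mathcal I$ over $\mathcal V_r\times\mathcal V_r$.

The optimal sliced MI of Fayad and Ibrahim, $\mathcal{SI}^*_r$, is the supremum of $\mathcal{SI}[\sigma]$ over policies on $\mathcal V_r\times\mathcal V_r$ whose marginals $\mu$ satisfy
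$$\mathbb E_{\Theta,\Theta'\sim\mu}\arccos|\operatorname{tr}(\Theta^\top\Theta')/r|\ge\omega.$$
We take $\omega=\pi/4$, as in their experiments, and write $\mathcal{SI}^*=\mathcal{SI}^*_1$. Then
$$\tfrac12\,\overline{\mathcal{SI}}_r\le\mathcal{SI}^*_r\le\overline{\mathcal{SI}}_r.\tag{2}$$
Indeed, completing a frame to an orthonormal basis and shifting the basis cyclically gives a trace-orthogonal frame. Equal weights on a pair of frames and on the shifted pair form an admissible policy.

**Information theory.** For $W\in\mathbb R^m$ with density $f$ and $\sqrt f\in H^1$, the Fisher matrix is $J(W)=4\int\nabla\sqrt f\,\nabla\sqrt f^{\,\top}$. The bound $J(W)\preceq KI$ is preserved by orthogonal projection and by adding independent noise. If it holds and $W$ has a second moment, the Stam and de Bruijn inequalities give
$$h(W)\ge\frac m2\log\frac{2\pi e}K,\qquad h(W+\sqrt tZ)\le h(W)+\frac{mKt}2,\tag{3}$$
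where $h$ is differential entropy and $Z$ is an independent standard Gaussian (Dembo et al., 1991).

## 3 Definitions and Theory of the Slicing Trade-off

### 3.1 Scattered policies

The angle constraint allows half of a policy's mass to sit on one slice. To interpolate between uniform and optimal slicing, we keep the constraint on the marginals but measure spread by density.

**Definition 1** (Scattered policy). *A policy on $\mathcal V_k\times\mathcal V_k$ is $B$-scattered if both of its marginals are at most $e^B\gamma_k$.*

**Definition 2** (Regular law). *For $K\ge1$, the pair $(X,Y)$ is $K$-regular if $\mathbb E|X|^2\le d$, $\mathbb E|Y|^2\le d$ and $J(X,Y)\preceq KI$.*

For instance, any pair with second moments at most $d/2$ becomes $2$-regular after adding independent $\mathcal N(0,I/2)$ noise.

**Motivating example.** The following heuristic predicts the exponent. Let $X$ be Gaussian, with variance of order $d/n$ on an $n$-dimensional subspace. Let $Y$ be a noisy periodic function of $\xi^\top X$, for a unit vector $\xi$ in that subspace. A slice that misses $\xi$ by a constant angle damps the oscillation by $e^{-\Theta(d/n)}$. A random direction in the subspace comes closer with probability $e^{-\Theta(n)}$. The two effects balance at $n=\sqrt d$.

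For $1\le r\le d$ and $0<\varepsilon\le1$, define
$$N=\frac{\sqrt{Krd}}\varepsilon,\qquad \mathsf E=\frac{N^2}{N+k+B}.$$

### 3.2 Theoretical properties

**Theorem 1** (Reverse data processing). *Let $(X,Y)$ be $K$-regular with $\overline{\mathcal{SI}}_r\ge\varepsilon r$, as holds when $\mathcal{SI}^*_r\ge\varepsilon r$. For every $1\le k\le d$ and $B\ge0$, some $B$-scattered product policy $\sigma$ on $\mathcal V_k\times\mathcal V_k$ satisfies*
$$\mathcal{SI}[\sigma]\ge\Big(\frac r{2N}\Big)^{Cr}e^{-C\mathsf E}.$$
*For $B=0$ this policy is the uniform one. In particular, $\mathcal{SI}\ge e^{-CN}$.*

*Proof.* Appendix A.1. □

Taking $r=1$ shows that, whenever $\mathcal{SI}<1$,
$$\min\{1,\mathcal{SI}^*\}\le\frac{C\sqrt{Kd}}{\log(1/\mathcal{SI})}.$$
Taking $r=d$ gives a reverse inequality for Shannon MI.

The idea of the proof is as follows. Perturbing a slice by a Gaussian vector adds Gaussian noise proportional to $|X|$ to the projection. A large perturbation makes the slice almost uniform, but its noise drowns the signal. A signed combination of wide Gaussians can nevertheless be a *narrow probability density*. Many almost uniform slices therefore simulate the optimal slice with little noise.

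**Theorem 2** (Sharpness). *There is a universal $K_0$ with the following property. Suppose $K\ge K_0$, $\varepsilon\le1/24$ and $N\le d$. Then there is a $K$-regular law with $\mathcal{SI}^*_r\ge\varepsilon r$ such that, whenever $k+B\le d/2048$, every $B$-scattered policy on $\mathcal V_k\times\mathcal V_k$ satisfies*
$$\mathcal{SI}[\sigma]\le e^{-c\mathsf E}.$$

*Proof.* Appendix A.2. □

The policy in Theorem 2 may depend on the law and may couple its two slices arbitrarily.

**Corollary 1** (The trade-off). *Under the hypotheses of Theorem 2, if $k+B\le d/(2048\log d)$, then*
$$\inf_{\substack{K\text{-regular laws}\\ \mathcal{SI}^*_r\ge\varepsilon r}}\ \ \sup_{\sigma\ B\text{-scattered}}\mathcal{SI}[\sigma]=\exp\Big(-\Theta\Big(\frac{N^2}{N+k+B}\Big)\Big),$$
*with universal implied constants. The same holds with the supremum restricted to product policies.*

*Proof.* We have $r\log(2N/r)\le N$. Also,
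$$r\log(2N/r)\le r\log(2d)\le rK\varepsilon^{-2}\log d\le N^2/(k+B).$$
Hence $r\log(2N/r)\le2\mathsf E$, and the prefactor in Theorem 1 is absorbed. □

**Remark 1** (Number of slices). The same law, with $B=\log M$, governs the expected best of $M$ independent uniform pairs of slices. The law of the best pair is $\log M$-scattered. Conversely, rejection sampling extracts a sample of any $\frac12\log M$-scattered product policy from the $M$ pairs with probability at least $1-1/e$.

### 3.3 Computation

A *statistical query* of tolerance $\tau$ is a measurable function $Q:\mathbb R^{2d}\to[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb EQ(X,Y)$ (Kearns, 1998). Algorithms may be adaptive and randomized. The model includes training a critic and a slicing network of any architecture, when per-sample gradients are bounded and their expectations are known up to the tolerance.

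**Theorem 3** (Optimality of uniform slicing). *Consider testing $X\perp Y$ against $\mathcal{SI}^*_r\ge\varepsilon r$ among $K$-regular laws.*

1. *A test with error probability at most $1/3$ exists that uses $e^{CN}$ nonadaptive queries of tolerance $e^{-CN}$. Each query is a function of one uniform pair of one-dimensional slices. The test can be run with $e^{CN}$ samples and operations.*

2. *Under the hypotheses of Theorem 2, there are a $K$-regular product law $P_0$ and a random $K$-regular law $P$, always satisfying $\mathcal{SI}^*_r\ge\varepsilon r$, with the following property. Let an algorithm make at most $e^{cN}$ queries of tolerance $e^{-cN}$ to $P$. They can be answered so that:*
   - *with probability at least $1-e^{-cN}$, every answer is the exact expectation under $P_0$;*
   - *if the algorithm outputs a policy $\sigma$ on $\mathcal V_k\times\mathcal V_k$ with $k\le cN$, then $\mathbb E\,\mathcal{SI}[\sigma]\le e^{-cN}$.*

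3. *For $r=1$, with unlimited computation, $N^C$ samples suffice.*

*Proof.* Appendix A.3. □

The range $k\le cN$ includes $k=r$, and the learned policy need not satisfy any diversity constraint. Thus $e^{cN}$ queries can leave a learned policy with value $e^{-cN}$, while the uniform policy guarantees $e^{-CN}$ without seeing the data.

## 4 Related Work

The diversity constraint of Fayad and Ibrahim adapts one from the distributional sliced Wasserstein distance (Nguyen et al., 2021). Goldfeld et al. (2022) and Semenenko et al. (2025) show that sliced MI decays polynomially in $d$ for Gaussian examples. We know of no earlier sharp worst-case comparison of uniform and optimized sliced MI as $d$ grows.

The closest comparisons concern Wasserstein distances in fixed dimension (Niles-Weed and Shkrob, 2026; Zighem, 2026). Zighem's Proposition 3.7 bounds the max-sliced distance by the power $p/(p+d-1)$ of the sliced distance, and he shows that this power is optimal. The argument integrates over a small cap around the best direction, which costs a factor exponential in $d$ at fixed accuracy. Theorem 1 uses directions almost orthogonal to the best one, and reduces the exponent to $\sqrt d$. A similar scale occurs in kernel learning of $L$-Lipschitz sigmoids on the unit ball, at cost $e^{O(L\log L)}$ (Shalev-Shwartz et al., 2011), with $L=\sqrt d$.

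Several ingredients have precedents. Lemma 1 is a robust form of the Wasserstein continuity of entropy (Otto and Villani, 2000; Polyanskiy and Wu, 2016). Lemma 2 adapts the classical Jackson kernel. Periodic functions of a hidden Gaussian direction are known hard instances (Shamir, 2018; Bruna et al., 2021), and our query bound uses the pairwise correlation method (Feldman et al., 2017). We combine these instances with a linear code and a rare mixture component to obtain the sharp dependence on $r$ and $\varepsilon$.

## 5 Concluding Remarks

One scale, $N=\sqrt{Krd}/\varepsilon$, governs the worst-case loss of uniform slicing, the point at which wider or more concentrated slices begin to help, and the query complexity of detecting an informative slice.

**Limitations.** Sharpness is proved for $N\le d$, and the constants in the exponents are not optimized. The computational lower bound concerns statistical queries. The hard laws are not whitened, and we do not know whether that bound persists for whitened data with the same Fisher bound. All lower bounds are worst-case, so they are consistent with gains from learned slices on structured data.

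## A Proofs and Mathematical Details

### A.1 Proof of Theorem 1

For a pair of random vectors $W=(U,V)$, put
$$\Delta_W(\lambda,\lambda')=\mathbb Ee^{i\lambda^\top U+i\lambda'^\top V}-\mathbb Ee^{i\lambda^\top U}\,\mathbb Ee^{i\lambda'^\top V},$$
and write $\Delta=\Delta_{(X,Y)}$. Let
$$D=\frac{2Kd}{r\varepsilon^2}=\frac{2N^2}{r^2}.$$
Then $D\ge2/\varepsilon^2\ge2$ and $r\log D\le2N$.

**Lemma 1** (Dependence survives small perturbations). *Let $W=(U,V)\in\mathbb R^r\times\mathbb R^r$ satisfy $\mathbb E|W|^2\le2d$, $J(W)\preceq KI$ and $I(U;V)\ge\varepsilon r$. If*
$$\mathbb E|\widetilde W-W|^2\le w^2:=2^{-10}\varepsilon^2r/K,$$
*then $\|\Delta_{\widetilde W}\|_\infty\ge D^{-Cr}$.*

*Proof.* **Step 1: A moment bound.** Let $\alpha=1/(r+2)$, and let $q$ be a density on $\mathbb R^{2r}$ with second moment at most $5d$. Hölder's inequality with weight $1+|x|^2/(5d)$ gives
$$\int q^{1-\alpha}\le2\Big(\int\Big(1+\frac{|x|^2}{5d}\Big)^{-r-1}dx\Big)^\alpha=2\Big(\frac{(5\pi d)^r}{r!}\Big)^\alpha\le D^7.\tag{4}$$

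**Step 2: A bounded critic.** Let $W'$ have law $P_U\otimes P_V$, and put $t=\varepsilon/(4K)$. Let $p,q$ be the densities of $W+\sqrt tZ$ and $W'+\sqrt tZ$. By (3),
$$\varepsilon r\le h(W')-h(W)\le h(q)-h(p)+\varepsilon r/4.$$
Set $\eta=D^{-13/\alpha}$ and $T=-\log(p+\eta)$. Then $h(p)\ge\int Tp$. Moreover,
$$\int q\log\frac{p+\eta}{q+\eta}\le\int\frac{q(p-q)}{q+\eta}\le\int\frac{q\eta}{q+\eta}\le\int q\log\Big(1+\frac\eta q\Big).$$
Using $\log(1+x)\le x^\alpha/\alpha$ and (4), we obtain
$$h(q)-\int Tq\le2\int q\log\Big(1+\frac\eta q\Big)\le2(r+2)D^{-6}\le\frac{\varepsilon r}4.$$
Hence
$$\int T(q-p)\ge\varepsilon r/2.\tag{5}$$

The critic has three further properties.

- Its oscillation is at most $Cr\log D$, because $p\le(2\pi t)^{-r}\le D^r$.
- It satisfies $\int|\nabla T|^2p\le\int|\nabla\log p|^2p\le2rK$.
- It satisfies $\nabla^2T\preceq I/t$. Indeed, $p(x)e^{|x|^2/2t}$ and $\eta e^{|x|^2/2t}$ are log-convex, and so is their sum.

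**Step 3: A coupling.** Add independent Gaussian noise of variance $t_0=w^2/(2r)$ per coordinate to $\widetilde W$, obtaining $\widehat W$. Then $\mathbb E|\widehat W-W|^2\le2w^2$.

Take the $U$-parts and $V$-parts from two independent copies of $(W,\widehat W)$. This gives a pair $(W',\widehat W')$ with $\mathbb E|\widehat W'-W'|^2\le2w^2$, where the law of $\widehat W'$ is the product of the two marginals of $\widehat W$.

Let $\delta$ be the total variation distance between the laws of $\widehat W$ and $\widehat W'$. Glue the two pairs along a maximal coupling, so that $\mathcal G=\{\widehat W=\widehat W'\}$ has probability $1-\delta$. Then $\mathbb E[|W'-W|^2\mathbf 1_{\mathcal G}]\le8w^2$.

Now add the same independent noise $\sqrt tZ$ to $W$ and $W'$. On $\mathcal G$, apply
$$T(x+y)-T(x)\le\nabla T(x)^\top y+|y|^2/(2t)$$
and Cauchy–Schwarz. Off $\mathcal G$, use the oscillation bound. This yields
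$$\int T(q-p)\le4\sqrt{rK}\,w+\frac{4w^2}t+C\delta r\log D\le\frac{\varepsilon r}4+C\delta r\log D.$$
With (5), we get $\delta\ge\varepsilon/(C\log D)\ge D^{-C}$.

**Step 4: Fourier inversion.** The densities $\hat p,\hat q$ of $\widehat W,\widehat W'$ differ pointwise by at most
$$\eta'=(2\pi t_0)^{-r}\|\Delta_{\widetilde W}\|_\infty\le D^{10r}\|\Delta_{\widetilde W}\|_\infty.$$
The second moment of $\hat q$ is at most $5d$. By (4),
$$D^{-C}\le\delta\le\int\min\{\hat q,\eta'\}\le(\eta')^\alpha D^7.$$
Since $1/\alpha\le3r$, the lemma follows. □

**Lemma 2** (A narrow density made of wide Gaussians). *For all integers $m,r\ge1$, there is a probability density $\kappa$ on $\mathbb R^r$ that is a finite signed combination $\sum_jc_j\,\mathcal N(0,v_jI)$ with*
$$v_j\ge1,\qquad\sum_j|c_j|\le e^{Cmr},\qquad\int|u|^2\kappa(u)\,du\le\frac{300r}m.$$

*Proof.* Define the polynomial $P$ by
$$P(\cos^2\phi)=\cos^2\phi\,\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^2.$$
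It has degree $m$ and vanishes at $0$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $9^m$. Put $M=r+2$ and $R^2=2M/m$, and define
$$F(u)=P\big(e^{-|u|^2/(2mM)}\big)^M=\sum_{j=M}^{mM}b_je^{-j|u|^2/(2mM)},\qquad\kappa=\frac F{\int F}.$$
The function $F$ is nonnegative, and the variances $v_j=mM/j$ lie in $[1,m]$.

Write $z=|u|^2/(2mM)$ and $e^{-z}=\cos^2\phi$ with $0\le\phi<\pi/2$. Then
$$P(e^{-z})\le\frac1{m^2(e^z-1)}\le\frac{R^2}{|u|^2}.$$
If $|u|\le R$, then $\sin\phi\le\sqrt z\le1/m$, so $m\phi\le\pi/2$. Hence $P(e^{-z})\ge4/(e\pi^2)\ge1/7$ there. With $V_R$ the volume of the ball of radius $R$, it follows that
$$\int F\ge7^{-M}V_R,\qquad\int_{|u|>7R}\frac{|u|^2}{R^2}F\le V_R\,r\int_7^\infty y^{-r-3}\,dy\le7^{-M}V_R.$$
Thus $\int|u|^2\kappa\le50R^2\le300r/m$.

The ball contains a cube of side $2R/\sqrt r$, so $V_R\ge(8/m)^{r/2}$. Therefore
$$\sum_j|c_j|\le9^{mM}(2\pi m)^{r/2}\,7^M(m/8)^{r/2}\le e^{Cmr}.\qquad\square$$

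Let $\mathcal S$ be the supremum of $\mathcal{SI}[\sigma]$ over $B$-scattered product policies on $\mathcal V_k\times\mathcal V_k$. With $G,G'$ independent standard Gaussians in $\mathbb R^d$, define
$$\beta(a)=\sup\Big\{\big|\mathbb E\,\Delta(\xi+\sqrt\tau G,\ \zeta+\sqrt{\tau'}G')\big|\ :\ \tau,\tau'>0,\ |\xi|^2\le a\tau,\ |\zeta|^2\le a\tau'\Big\}.$$

**Lemma 3** (Scattered slices see blurred frequencies). *For every $a>0$, $\beta(a)\le e^a\sqrt{2\mathcal S}$. Moreover, for a universal $c_0>0$,*
$$\beta\big(c_0(k+B)\big)\le\sqrt{2\mathcal S}+Ce^{-c_0(k+B)}.$$

*Proof.* Always $|\Delta|\le2$. By Pinsker's inequality,
$$|\Delta(x,y)|\le\sqrt{2\mathcal I(\Theta,\Phi)}\qquad\text{for }x\in\operatorname{span}\Theta,\ y\in\operatorname{span}\Phi.\tag{6}$$
The likelihood ratio of $\mathcal N(\xi,\tau I)$ to $\mathcal N(0,\tau I)$ has second moment at most $e^a$. A centered isotropic Gaussian has uniform direction. Cauchy–Schwarz and (6) thus give $\beta(a)\le e^a\sqrt{2\mathcal{SI}}$, and $\mathcal{SI}\le\mathcal S$ by data processing.

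For the second claim, we may assume $k+B\ge8$ and $c_0\le1/128$. Write the first frequency as $\sqrt\tau(\mu+G)$, where $|\mu|^2\le c_0(k+B)$. We describe a construction for this frequency and apply it independently to the second.

*Case $B\ge k$.* Here $B\ge4$ and $|\mu|^2\le B/2$. The event $\{\mu^\top G\le B/2\}$ fails with probability at most $e^{-B/4}$. On this event the likelihood ratio is at most $e^{3B/4}$. Conditioned on it, the frequency therefore has density at most $e^B$ relative to $\mathcal N(0,\tau I)$.

Complete its direction to a frame by uniformly random orthonormal columns. This frame has law at most $e^B\gamma_k$, and its span contains the frequency. By (6) and Jensen's inequality, the expectation in the definition of $\beta$ is at most $\sqrt{2\mathcal S}+4e^{-B/4}$ in modulus.

*Case $k>B$.* Here $k\ge4$ and $|\mu|\le\sqrt k/8$. Write $\mu=|\mu|e$ with $e$ a unit vector, and put
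$$R=|\mu+G|,\qquad s=e^\top(\mu+G)/R.$$
Draw $\Theta\sim\gamma_k$ independently. If $|s|\le|\Theta^\top e|$, choose $u$ uniformly among the unit vectors in $\operatorname{span}\Theta$ with $e^\top u=s$. Otherwise choose $u$ uniformly among all unit vectors with $e^\top u=s$.

Given $(R,s)$, the law of $u$ is invariant under the orthogonal maps fixing $e$. Hence $Ru$ has the same law as $\mu+G$.

Outside an event of probability $Ce^{-ck}$, we have $|e^\top G|\le\sqrt k/8$, $R^2\ge d/4$ and, by (1), $|\Theta^\top e|^2\ge k/(4d)$. These imply $s^2\le k/(4d)\le|\Theta^\top e|^2$, so $u\in\operatorname{span}\Theta$. Now (6) gives the bound $\sqrt{2\mathcal S}+Ce^{-ck}$.

Decreasing $c_0$ if necessary proves the claim in both cases. □

**Completion of the proof.** Replacing $\varepsilon$ by $\varepsilon/2$ affects only the constants. We may therefore choose $\Theta,\Phi\in\mathcal V_r$ with $\mathcal I(\Theta,\Phi)\ge\varepsilon r$. Put $W=(\Theta^\top X,\Phi^\top Y)$.

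Fix $a>0$. Take $\kappa$ from Lemma 2 with $m=\lceil600\cdot2^{10}Kd/(a\varepsilon^2)\rceil$, so that $mr\le CN^2/a+r$. For $\Lambda,\Lambda'\sim\kappa$, independent of each other and of $(X,Y)$, set
$$\widetilde W=\big(\Theta^\top X+a^{-1/2}|X|\Lambda,\ \ \Phi^\top Y+a^{-1/2}|Y|\Lambda'\big).$$
Then $\mathbb E|\widetilde W-W|^2\le600dr/(am)\le w^2$, so Lemma 1 applies.

For $\lambda\ne0$, put $\tau_j=v_j|\lambda|^2/a\ge|\Theta\lambda|^2/a$. For every $x$,
$$\mathbb E_\Lambda e^{i\lambda^\top(\Theta^\top x+a^{-1/2}|x|\Lambda)}=\sum_jc_je^{i(\Theta\lambda)^\top x-\tau_j|x|^2/2}=\sum_jc_j\,\mathbb E_Ge^{i(\Theta\lambda+\sqrt{\tau_j}G)^\top x}.$$
Applying this identity to both variables gives
$$|\Delta_{\widetilde W}(\lambda,\lambda')|\le\Big(\sum_j|c_j|\Big)^2\beta(a).$$
The left side vanishes if $\lambda=0$ or $\lambda'=0$, so the bound holds everywhere. Lemmas 1 and 2 now give a universal $C_1$ such that
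$$\beta(a)\ge\exp\big(-C_1N^2/a-C_1r\log D\big)\qquad\text{for all }a>0.\tag{7}$$

Let $C_2$ be a large universal constant.

If $k+B\le C_2N$, take $a=N$. The first part of Lemma 3 gives $\mathcal S\ge e^{-CN}$, and $N\le(1+C_2)\mathsf E$.

If $k+B>C_2N$, take $a=c_0(k+B)$. The right side of (7) is then at least $e^{-3C_1N}$. For $C_2$ large, this is at least twice the error term $Ce^{-c_0(k+B)}$ in Lemma 3. Hence $\mathcal S\ge D^{-Cr}e^{-C\mathsf E}$.

Finally, choose a policy of value at least $\mathcal S/2$ and use $2\le D\le(2N/r)^2$. The bound $\mathcal{SI}\ge e^{-CN}$ follows from $\mathsf E\le N$ and $r\log D\le2N$. ∎

### A.2 Proof of Theorem 2

Under the hypotheses of the theorem,
$$N\ge\mathsf E\ge N^2/(2d)\ge K_0r.$$
No constant below depends on $K_0$. By taking $K_0$ large, we can therefore absorb factors $C^r$ into $e^{-c\mathsf E}$ or $e^{-cN}$.

**Construction.** Put
$$n=\lfloor N/2048\rfloor,\qquad\rho=24\varepsilon,\qquad\ell^2=\frac K{2\cdot10^4\rho}.$$
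Fix an $n$-dimensional subspace $L\subset\mathbb R^d$ with orthogonal projector $\Pi$. Fix a frame $\Xi\in\mathcal V_r$ with columns in $L$. Let
$$\Sigma=\frac1{4\rho}\Big(I+\frac dn\Pi\Big).$$
Its eigenvalue $s$ on $L$ satisfies $s\ge d/(4\rho n)\ge512/\rho$.

Choose a maximal linear code $\mathcal C\subset\mathbb F_2^r$ whose nonzero words have weight greater than $r/10$. As in the Gilbert–Varshamov bound, maximality implies that the Hamming balls of radius $r/10$ around $\mathcal C$ cover $\mathbb F_2^r$. Each ball has at most $2^{r/2}$ points, so $\mathcal C$ has dimension $m\ge r/2$. Identify words with their supports, and fix a basis $w_1,\dots,w_m$.

Let $\vartheta(z)$ be $100\sin z$ clipped to $[-\pi/2,\pi/2]$, and let $\psi=\sin\vartheta$. The function $\psi$ is odd, $2\pi$-periodic and Lipschitz. Its Fourier series therefore converges absolutely and has no constant term.

Define the law $P_\Xi$ as follows.

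1. Draw a flag $\iota\sim\operatorname{Bernoulli}(\rho)$.
2. If $\iota=0$, draw $X\sim\mathcal N(0,I/2)$ and an independent uniform $b\in\{\pm1\}^r$.
3. If $\iota=1$, draw $X\sim\mathcal N(0,\Sigma)$. Given $X$, draw independent signs $b_i$ with means $\psi(\ell U_i)$, where $U=\Xi^\top X$.
4. Put $S_j=\prod_{i\in w_j}b_i$ for $j\le m$. Let $Y=\frac12(S,0)+Z$, where $Z$ is independent and has independent coordinates with density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.

We write $U=\Xi^\top X$ for either flag, and $\mathbb E_1$ for expectation given $\iota=1$.

Given $\iota=1$, the $U_i$ are independent $\mathcal N(0,s)$ variables. Since $\psi$ is odd, $b$ is uniform given either flag, and so is $S$. In particular, the marginals of $X$ and $Y$ do not depend on $\Xi$.

The nontrivial characters of $S$ are $\chi_w=\prod_{i\in w}b_i$ for $w\in\mathcal C\setminus\{0\}$. They satisfy
$$\mathbb E_1[\chi_w\mid X]=\prod_{i\in w}\psi(\ell U_i)=\sum_{\nu\in\mathbb Z^r,\ |\nu|^2>r/10}a_{w,\nu}\,e^{i\ell(\Xi\nu)^\top X},\qquad\sum_\nu|a_{w,\nu}|\le C^r.\tag{8}$$

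**Step 1: The law is $K$-regular.** We have $\mathbb E|X|^2\le d/2+\rho\operatorname{tr}\Sigma=d$ and $|Y|^2\le d$.

The density is a finite sum over $(\iota,b)$ of terms whose square roots lie in $H^1$. By convexity of Fisher information, $J(X,Y)$ is at most the second moment matrix of the score computed with $(\iota,b)$ revealed.

That score is a sum of uncorrelated terms, coming from the Gaussian, the signs and the noise $Z$. The Gaussian and $Z$ act on different coordinates and together contribute at most $4\pi^2I$. When $\iota=1$, the sign $b_i$ contributes $\ell^2\vartheta'(\ell U_i)^2\le10^4\ell^2$ along the $i$th column of $\Xi$. Thus
$$J(X,Y)\preceq(4\pi^2+10^4\rho\ell^2)I\preceq KI.$$

**Step 2: The optimal slice is informative.** Let $\Gamma(u)\in[0,m\log2]$ be the relative entropy, with respect to the uniform law, of $S$ given $U=u$ and $\iota=1$.

We have $|\psi(z)|=1$ unless $z$ is within $0.016$ of $\pi\mathbb Z$. Since $\ell^2s\ge1$, the density of $\ell U_i$ modulo $\pi$, given $\iota=1$, is at most $1/\pi+1/\sqrt{2\pi}<1$. Each $b_i$ is therefore determined by $U_i$ except with probability at most $1/8$. Hence
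$$\mathbb E_1\Gamma(U)\ge(m-r/8)\log2\ge\tfrac34m\log2.$$

Let $\varpi(u)=\Pr(\iota=1\mid U=u)$, and let $g_0,g_1$ be the densities of $U$ under the two flags. Then $1-\varpi\le\min\{1,g_0/(\rho g_1)\}$. Splitting at $|U_1|=2/\sqrt\rho$, and using Chebyshev's inequality under $g_0$, gives
$$\mathbb E_1[1-\varpi(U)]\le\frac4{\sqrt{2\pi\rho s}}+\frac18\le\frac14.$$

Consider the function
$$\phi(z)=(1+z)\log(1+z)-z=z^2\int_0^1\frac{1-y}{1+yz}\,dy.$$
The integral decreases in $z$ and lies in $[\frac12,1]$ for $-1\le z\le0$. Hence $\phi(\varpi z)\ge\frac12\varpi^2\phi(z)$ for all $z\ge-1$ and $\varpi\in[0,1]$.

The law of $S$ given $U=u$ is the mixture of its law under $\iota=1$, with weight $\varpi(u)$, and the uniform law. Therefore
$$I(U;S)\ge\tfrac12\mathbb E[\varpi^2\Gamma]=\tfrac\rho2\,\mathbb E_1[\varpi\Gamma]\ge\tfrac\rho4\,m\log2\ge2\varepsilon r.$$
The signs of $Y_1,\dots,Y_m$ determine $S$, so $\overline{\mathcal{SI}}_r\ge2\varepsilon r$. By (2), $\mathcal{SI}^*_r\ge\varepsilon r$.

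**Step 3: A bound for every slice.** For $\Theta\in\mathcal V_k$, let
$$v(\Theta)=\inf\Big\{|\xi-z|^2+\frac dn|\Pi(\xi-z)|^2\ :\ \xi\in\operatorname{span}\Xi,\ |\xi|=1,\ z\in\operatorname{span}\Theta\Big\}.$$
Given $\iota=1$ and $\Theta^\top X$, the variable $(\Xi\nu)^\top X$ is Gaussian with variance at least $|\nu|^2v(\Theta)/(4\rho)$. Also, $\ell^2/\rho$ is a universal multiple of $N^2/(rd)$. Thus (8) gives
$$\big|\mathbb E_1[\chi_w\mid\Theta^\top X]\big|\le C^r\exp\big(-cN^2v(\Theta)/d\big).$$
Under $\iota=0$, these conditional means vanish.

By data processing, $\mathcal I(\Theta,\Phi)\le I(\Theta^\top X,\iota\,;S)\le r$ for every $\Phi$. Relative entropy is at most the $\chi^2$ divergence, which here is the sum of the squared conditional means of the nontrivial characters. Consequently,
$$\mathcal I(\Theta,\Phi)\le\min\Big\{r,\ C^r\exp\big(-cN^2v(\Theta)/d\big)\Big\}.\tag{9}$$

**Step 4: Scattered slices miss the signal.** Let $\sigma$ be $B$-scattered and put $t=\|\Theta^\top\Xi\|_{\rm op}$. Apply (1) with $z=B+n$, noting that $r\le n$. Outside a set of $\sigma$-measure $e^{-n}$,
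$$t^2\le64(k+B+n)/d\le1/16.$$

Take $\xi$ and $z$ as in the definition of $v(\Theta)$. If $\xi^\top z\le1/2$, then $|\Pi(\xi-z)|\ge1/2$. Otherwise $|z|\ge1/(2t)$, and hence $|\xi-z|\ge1/(4t)$. Therefore
$$v(\Theta)\ge\min\Big\{\frac d{4n},\frac1{16t^2}\Big\}\ge\frac{cd}{N+k+B}.$$
By (9), $\mathcal{SI}[\sigma]\le re^{-n}+C^re^{-c\mathsf E}$. Since $n\ge c\mathsf E$ and $\mathsf E\ge K_0r$, this is at most $e^{-c\mathsf E}$ after decreasing $c$. ∎

### A.3 Proof of Theorem 3

**Parts 1 and 3.** Both the joint law and the product of its marginals are $K$-regular. Integration by parts and the moment bound give
$$|\Delta(\xi,\zeta)|\le\frac{2\sqrt K}{|(\xi,\zeta)|},\qquad\operatorname{Lip}(\Delta)\le2\sqrt{2d}.\tag{10}$$
Note also that $Kd\le N^2$.

Under the alternative, Theorem 1 gives $\mathcal{SI}\ge2\delta$ with $\delta=e^{-CN}$. By (3) and the Gaussian maximum entropy bound, every pair of one-dimensional slices has $\mathcal I\le\log(Kd)$. A uniform pair $(\theta,\varphi)$ therefore has $\mathcal I(\theta,\varphi)\ge\delta$ with probability at least $\delta/\log(Kd)$.

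For such a pair, apply Lemma 1 with $r=1$, $\varepsilon=\delta$ and $\widetilde W=W$. It gives
$$\sup_{\lambda,\lambda'}|\Delta(\lambda\theta,\lambda'\varphi)|\ge\delta':=e^{-C'N}$$
for a universal $C'$. By (10), a fixed planar grid of $e^{CN}$ points contains a point where this modulus is at least $\delta'/2$.

The test draws $e^{CN}$ uniform pairs. For each pair and grid point, it estimates $\Delta$ from six sine and cosine queries of tolerance $\delta'/100$. It rejects if some estimate exceeds $\delta'/4$ in modulus. It never rejects under independence, and it rejects with probability at least $5/6$ under the alternative. By Hoeffding's inequality, empirical means over $e^{CN}$ samples answer all the queries correctly with probability at least $5/6$. This proves part 1.

For part 3, apply Lemma 1 directly to a pair of slices with $\mathcal I\ge\varepsilon/2$. This gives $\|\Delta\|_\infty\ge N^{-C}$. By (10), it suffices to search a fixed net of $\exp(Cd\log N)$ frequencies in $\mathbb R^{2d}$. Hoeffding's inequality and a union bound show that $N^C$ samples suffice.

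**Part 2.** Let $P=P_\Xi$ be the law of Appendix A.2, with $\Xi$ uniform among the $r$-frames in $L$. Let $P_0$ be the product of its marginals, which does not depend on $\Xi$.

**Step 1: One query.** Fix a query $Q$. Put $Q_w(x)=\mathbb E[Q(x,Y)\chi_w]$, where the expectation uses the marginal law of $(S,Y)$. Then $|Q_w|\le1$, and $Q_w$ does not depend on $\Xi$. Write $e_\xi(x)=e^{i\ell\xi^\top x}$. Expanding the conditional law of $S$ in characters and using (8),
$$\mathbb E_{P_\Xi}Q-\mathbb E_{P_0}Q=\rho\sum_{w\ne0}\sum_\nu a_{w,\nu}\,\mathbb E_1\big[Q_w(X)e_{\Xi\nu}(X)\big].$$

Fix $\nu$. The vector $\xi=\Xi\nu$ is uniform on the sphere of radius $|\nu|$ in $L$; let $\xi'$ be an independent copy. In $L^2(\mathcal N(0,\Sigma))$, bound the norm of the operator $\mathbb E_\xi[e_\xi e_\xi^*]$ by its Hilbert–Schmidt norm. This gives
$$\mathbb E_\xi\big|\mathbb E_1[Q_we_\xi]\big|^2\le\Big(\mathbb E\,e^{-s\ell^2|\xi-\xi'|^2}\Big)^{1/2}.$$

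By (1) in dimension $n$, we have $|\xi-\xi'|\ge|\nu|$ except with probability $Ce^{-cn}$. Also $s\ell^2|\nu|^2\ge cN^2/n\ge cN$. Summing over $w$ and $\nu$, and absorbing the factor $C^r$, we obtain
$$\mathbb E_\Xi\big|\mathbb E_{P_\Xi}Q-\mathbb E_{P_0}Q\big|\le e^{-c_1N}$$
for a universal $c_1>0$.

**Step 2: Adaptive queries.** Answer each query by its $P_0$-expectation whenever this is valid, and by its true expectation otherwise.

Fix the algorithm's internal randomness. On exact $P_0$-answers, it asks a fixed list of at most $e^{c_1N/4}$ queries. By Markov's inequality and a union bound, all these answers are valid for $P_\Xi$ at tolerance $e^{-c_1N/4}$, except with probability $e^{-c_1N/2}$. When they are all valid, the run on $P_\Xi$ coincides with the run on $P_0$. This proves the first assertion.

**Step 3: The learned policy.** Let $\sigma_0$ be the output of the run on $P_0$. It is independent of $\Xi$.

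Fix $\Theta\in\mathcal V_k$, and let $F\subset L$ be a $k$-dimensional subspace containing $\Pi(\operatorname{span}\Theta)$. For $c$ small and $K_0$ large, $k+r\le n/128$. By (1) in dimension $n$, with probability at least $1-e^{-n/128}$, every unit vector of $\operatorname{span}\Xi$ has squared distance at least $1/2$ from $F$. In that case $v(\Theta)\ge d/(2n)$.

Hence (9) gives, for every $\Phi$,
$$\mathbb E_\Xi\,\mathcal I(\Theta,\Phi)\le re^{-n/128}+C^re^{-cN}.$$
Integrate this bound against $\sigma_0$. Add $re^{-c_1N/2}$ for the event that the two runs differ, and average over the internal randomness. Since $N\ge K_0r$, we obtain $\mathbb E\,\mathcal{SI}[\sigma]\le e^{-cN}$ after decreasing $c$. ∎
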